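# THE STRENGTH OF FEASIBLE REGION REDUCTION CUTS FOR THE SIMPLE PLANT LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Myung and Tcha proposed cuts for the simple plant location problem that need hold only when every customer uses its cheapest open facility. We ask by what factor such cuts can raise the linear programming bound, for arbitrary nonnegative costs. Conventional valid inequalities involving $k$ customers each gain at most $1+\ln k$. We show that for cuts of the new kind the largest gain is polynomial: it lies between $(\sqrt{2k}-2)/e$ and $k$. Moreover, for every $R$ there is a $k$ such that, however large $K$ is, on some instance these cuts on $k$ customers gain a factor $R$ while all valid inequalities on $K$ customers gain almost nothing. In contrast, the families that Myung and Tcha derive without lifting have a worst-case gain of exactly 2.

## 1. Introduction

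The simple plant location problem (SPLP) with a set $I$ of $m$ facilities and a set $J$ of $n$ customers is

$$
\begin{aligned}
(P)\qquad \min\ & \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i\\
\text{s.t. }\ & \sum_{i\in I}x_{ij}=1, && j\in J, && (1)\\
& 0\le x_{ij}\le y_i, && i\in I,\ j\in J, && (2)\\
& y_i\in\{0,1\}, && i\in I. && (3)
\end{aligned}
$$

All costs are nonnegative. Let $v^*$ be the optimal value, and let $v_0$ be the value of the linear programming (LP) relaxation, in which $0\le y_i\le1$. Let $F$ be the convex hull of the feasible solutions.

Each customer ranks the facilities by nondecreasing $c_{ij}$. The resolution of ties is part of the instance. Myung and Tcha [13] defined the *efficient region* $\widehat F$ as the convex hull of the solutions in which every customer uses the first open facility of its ranking. We call an inequality valid for $\widehat F$ an *efficient cut*. Since $\widehat F$ contains an optimal solution, efficient cuts may be added to the relaxation. Those not valid for $F$ are feasible region reduction cuts (FRRC's).

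Myung and Tcha showed by example that FRRC's can strengthen even facets of $F$. This does not tell us what happens to the lower bound, since a complete description of either polytope gives $v^*$. A meaningful comparison must be between cuts of the same size. We say that an inequality *involves* customer $j$ if some $x_{ij}$ has a nonzero coefficient in it. The coefficients of $y$ are unrestricted. Let $v_k$ be the LP bound after adding all valid inequalities for $F$ that involve at most $k$ customers. Define $\hat v_k$ in the same way with efficient cuts. Then

$$v_0\le v_k\le \hat v_k\le v^*.$$

Our question is how much larger than $v_k$ the bound $\hat v_k$ can be. In the spirit of Goemans [8], the *strength* of a class of cuts is the supremum, over instances with $v_0>0$, of the resulting bound divided by $v_0$. Valid inequalities on $k$ customers have strength $\Theta(\log k)$. We prove the following.

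* Efficient cuts on $k$ customers have strength between $(\sqrt{2k}-2)/e$ and $k$ (Theorems 4 and 8).
* On the instances behind one family of facets of Cornuéjols and Thizy [6], with ties suitably resolved, efficient cuts on $O(\log^2 n)$ customers close the whole gap. Valid inequalities need at least $n^{1/3}/2$ customers to do so (Theorem 7).
* No function $K(k)$ and constant $C$ give $\hat v_k\le Cv_{K(k)}$ for all $k$ and all instances (Theorem 11).
* The families derived directly from $\widehat F$ in [13] have strength exactly 2, although their members can involve arbitrarily many customers (Theorem 5).

To our knowledge the strength of FRRC's has not been studied. The polytope $\widehat F$ reappears in plant location with customer preferences, where further inequalities were found by Cánovas et al. [4] and Vasilyev et al. [15]. There the rankings need not agree with the costs. Lv et al. [11] show that their two-customer inequalities do not change the LP bound of the classical maximal covering problem. For conventional cuts, Bodur et al. [2] bound the effect of $k$-row cuts on covering programs. Lift-and-project lower bounds for set covering [5] do not cover our setting, because on the vertices of $\widehat F$ a single $x_{ij}$ is a polynomial in $y$ of degree up to $m$. Theorem 11 builds on ideas of Arora et al. [1] and of O'Donnell and Schramm [14], as explained in Section 4.2.

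Section 2 recalls what valid inequalities can achieve. Section 3 gives the upper bounds for efficient cuts and determines the strength of the families of [13]. Section 4 constructs strong FRRC's, and Section 5 lists what remains open.

## 2. Valid inequalities on few customers

As in the examples of [13], we allow ties, and we allow $c_{ij}=\infty$ provided that $v^*$ is finite. This is only a convenience. Each of our bounds is a minimum over a compact set that depends on the costs only through the rankings. It therefore changes arbitrarily little if $\infty$ is replaced by a large number and the ties are separated by small amounts.

We say that a random feasible solution of (P) *matches* a point $(x,y)$ on $J_0\subseteq J$ if its expectation agrees with $(x,y)$ in every $y_i$ and in every $x_{ij}$ with $j\in J_0$. In that case $(x,y)$ satisfies every valid inequality involving only customers of $J_0$. If the random solution lies in $\widehat F$, the same is true of efficient cuts. For valid inequalities it suffices to open each $i$ with probability at most $y_i$, since further facilities can be opened without changing the assignment.

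The following bound is the exponential clock argument of Buchbinder et al. [3] for set covering.

**Proposition 1** *For every instance and every $k\ge1$, $v_k\le(1+\ln k)v_0$.*

**Proof:**
Let $(x,y)$ be an LP optimum and put $y_i'=\min\{1,(1+\ln k)y_i\}$. We match $(x,y')$ on a nonempty set $J_0$ of at most $k$ customers. Take independent exponential variables $T_i$ of mean 1, and let $j\in J_0$ choose the facility minimizing $T_i/x_{ij}$. It chooses $i$ with probability $x_{ij}$. The minimum is exponential of mean 1 and independent of the choice.

If $i$ is chosen, then either $T_i\le y_i\ln k$, or some customer chooses $i$ with a minimum above $\ln k$. This has probability at most $y_i\ln k+\sum_{j\in J_0}x_{ij}/k\le(1+\ln k)y_i$. Open the chosen facilities and assign the other customers to any of them. □

**Example 2.1.** Let $q\ge2$, $m=2q$ and $f_i=1$. For each $q$-subset $S$ of $I$ take one customer, with cost 0 on $S$ and $\infty$ elsewhere. Thus $n=\binom{2q}{q}$. A feasible set of open facilities must meet every $q$-subset, so $v^*=q+1$. By symmetry $y_i=1/q$ is LP optimal, so $v_0=2$. The corresponding facet of [6] closes this gap and involves all $n$ customers. Since $v_n=v^*$, the order $\log k$ in Proposition 1 cannot be improved.

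## 3. Upper bounds for efficient cuts

Write $I^<(i,j)$ and $I^>(i,j)$ for the sets of facilities that $j$ ranks before and after $i$. An initial segment of a ranking is called a *prefix*. We abbreviate $S\cup\{i\}$ to $S+i$ and $\sum_{i\in S}y_i$ to $y(S)$.

Fix an LP optimum $(\bar x,\bar y)$ and an integer $d\ge1$. Let $g_d(t)=\max\{0,1-t\}^d$ and $\tilde z(S)=g_d(\bar y(S))$. All upper bounds on efficient cuts come from the point

$$\tilde y_i=1-\tilde z(\{i\}),\qquad \tilde x_{ij}=\tilde z(I^<(i,j))-\tilde z(I^<(i,j)+i). \tag{4}$$

**Lemma 2** *The point (4) is feasible for the LP relaxation and costs at most $dv_0$. If $S$ is a prefix of $j$, then $\sum_{i\notin S}\tilde x_{ij}=\tilde z(S)$.*

**Proof:**
Since $\bar y(I)\ge1$, we have $\tilde z(I)=0$. Telescoping gives the last assertion, and $S=\emptyset$ gives (1). The constraints (2) hold because $g_d$ is nonincreasing and convex. Also $\tilde y_i=1-(1-\bar y_i)^d\le\min\{1,d\bar y_i\}$. For every prefix $S$ of $j$,

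$$\sum_{i\notin S}\tilde x_{ij}\le\max\{0,1-\bar y(S)\}\le\sum_{i\notin S}\bar x_{ij}.$$

Costs are nondecreasing along the ranking, so $\tilde x$ costs no more than $\bar x$. □

For disjoint $A,B\subseteq I$ put

$$\pi(A,B)=\sum_{C\subseteq B}(-1)^{|C|}\tilde z(A\cup C).$$

Then $\pi(A,B)=\pi(A+i,B)+\pi(A,B+i)$ for $i\notin A\cup B$. Give each $Y\subseteq I$ the possibly negative weight $\mu(Y)=\pi(I\setminus Y,Y)$. By this identity, $\pi(A,B)$ is the total weight of the sets $Y$ that avoid $A$ and contain $B$. In particular the weights sum to 1, and

$$\tilde y_i=\pi(\emptyset,\{i\}),\qquad \tilde x_{ij}=\pi(I^<(i,j),\{i\}).$$

The next lemma is the classical multiple monotonicity of $g_d$, familiar from the theory of Archimedean copulas [12].

**Lemma 3** *If $|B|\le d+1$, then $\pi(A,B)\ge0$.*

**Proof:**
For $h\ge 0$ let $\Delta_hg(t)=g(t)-g(t+h)$. Then $\pi(A,B)$ is the value of $(\prod_{i\in B}\Delta_{\bar y_i})g_d$ at $\bar y(A)$. With $g_0$ the indicator function of $t<1$, we have

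$$\Delta_hg_d(t)=d\int_0^hg_{d-1}(t+u)\,du. \tag{5}$$

The function $g_0$ is nonnegative and nonincreasing. By (5) and induction on $d$, applying at most $d+1$ differences to $g_d$ gives a nonnegative function. □

**Theorem 4** *For every instance and every $k\ge1$, $\hat v_k\le kv_0$.*

**Proof:**
Take $d=k$ and a nonempty set $J_0$ of at most $k$ customers. By Lemma 2, it suffices to match (4) on $J_0$ by a random vertex of $\widehat F$.

Given $Y\subseteq I$, let each customer of $J_0$ scan its ranking until it meets a member of $Y$. Let $A$ consist of the scanned facilities outside $Y$ and $B$ of those in $Y$. Call $(A,B)$ the *record* of $Y$. It has $|B|\le k$, and the sets with this record are exactly those that avoid $A$ and contain $B$. By Lemma 3, the weights $\pi(A,B)$ of the records form a probability distribution. The only record with $B=\emptyset$ is $(I,\emptyset)$, and its weight is 0.

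Draw a record from this distribution. Close $A$, open $B$, and open each other facility $i$ independently with probability $\pi(A,B+i)/\pi(A,B)$. This number lies in $[0,1]$, because Lemma 3 applies to both $\pi(A,B+i)$ and $\pi(A+i,B)$. Assign every customer to its first open facility.

The open set $Y$ is nonempty and has the record that was drawn. Its distribution agrees with $\mu$ on each event "the record is $(A,B)$" and on each event "the record is $(A,B)$ and $i\in Y$". The record determines the suppliers of $J_0$. Summing over the records therefore gives $\tilde x_{ij}$ for all $j\in J_0$ and $\tilde y_i$ for all $i$. □

We turn to the families that Myung and Tcha derive directly from $\widehat F$, which are (7)–(9), (18) and (19) in [13]. The first is

$$y_i+\sum_{h\in I^>(i,j)}x_{hj}\le1, \tag{6}$$

with equality when $j$ ranks $i$ first. The second is

$$\sum_{i\notin S}x_{ij}=\sum_{i\notin S}x_{ij'}, \tag{7}$$

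where $S$ is a prefix of both $j$ and $j'$. The third is the clique inequality

$$\sum_{(i,j)\in Q}x_{ij}\le1, \tag{8}$$

where any two distinct pairs $(i,j),(i',j')\in Q$ satisfy $i\in I^<(i',j')$ or $i'\in I^<(i,j)$. This condition is automatic when $j=j'$. The fourth is

$$\sum_{j\in J'}x_{ij}+\sum_{h\ne i}x_{hj'}-y_i\le|J'|-1, \tag{9}$$

where $|J'|\ge2$, $j'\notin J'$ and $I^<(i,j')\subseteq\bigcup_{j\in J'}I^<(i,j)$.

**Theorem 5** *The families (6)–(9) together have strength exactly 2. So does (8) alone, and so does (9) alone.*

**Proof:**
*Upper bound.* We show that the point (4) with $d=2$ satisfies all four families. For (6) and (7) this follows from Lemma 2 and the monotonicity of $\tilde z$.

In (8), each facility occurs in at most one pair. For $(i,j)\in Q$ put $t_i=\bar y(I^<(i,j))$. Discard the pairs with $t_i\ge1$, for which $\tilde x_{ij}=0$. For the others put $u_i=\min\{\bar y_i,1-t_i\}$, so that $\tilde x_{ij}=2u_i-2u_it_i-u_i^2$. The condition on $Q$ gives $\sum_iu_it_i\ge\sum_{i<h}u_iu_h$. With $U=\sum_iu_i$, we obtain

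$$\sum_{(i,j)\in Q}\tilde x_{ij}\le2U-U^2\le1.$$

For (9), write $\tilde y_i-\tilde x_{ij}=\psi(\bar y(I^<(i,j)))$, where $\psi(t)=\Delta_{\bar y_i}g_2(0)-\Delta_{\bar y_i}g_2(t)$. By (5), $\psi$ is concave and nondecreasing. As $\psi(0)=0$, it is subadditive, and hence

$$\tilde y_i-\tilde x_{ij'}\le\sum_{j\in J'}(\tilde y_i-\tilde x_{ij}).$$

The left side of (9) is therefore at most $1+(|J'|-2)\tilde y_i\le|J'|-1$.

*Lower bound.* Take $m\ge3$, $f_i=1$, and one customer for each of the $m!$ rankings. Each customer has cost $\infty$ at its last facility and 0 elsewhere. Then $v_0=m/(m-1)$. We show that either family raises the bound to 2, which suffices as $m\to\infty$.

By averaging over the permutations of $I$, we may assume that $y_i=\eta$ for all $i$, and that $x_{ij}=\xi_l$ whenever $j$ ranks $i$ in position $l$. Here $\sum_l\xi_l=1$, $\xi_1\le\eta$ and $\xi_m=0$. It is enough to prove

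$$\xi_l+\xi_{m+1-l}\le\eta,\qquad l=1,\dots,m, \tag{10}$$

since summing gives $m\eta\ge2$. The cases $l=1,m$ are clear, so let $1<l<m$.

For (9), fix $i$ and split the other facilities into sets of sizes $l-1$ and $m-l$. Let $J'$ consist of two customers having these sets as $I^<(i,j)$, and let $j'$ rank $i$ last. Then (9) is exactly (10).

For (8), start from the $m$ pairs of one customer. Let $a,b,c$ be its facilities in positions $l-1,l,l+1$, and let $A$ be the set of earlier ones. Replace their three pairs by $(a,j_1),(b,j_2),(c,j_3)$, where

$$I^<(a,j_1)=A+b,\qquad I^<(b,j_2)=A+c,\qquad I^<(c,j_3)=A+a.$$

The result is again a clique, and (8) reads $2\xi_l\le\xi_{l-1}+\xi_{l+1}$. So the sequence $\xi$ is convex, which gives $\xi_l+\xi_{m+1-l}\le\xi_1+\xi_m\le\eta$. □

In Example 2.1, these families thus give a bound of at most 4 against $v^*=q+1$, however the ties are resolved.

## 4. Generating strong FRRC's

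Call $S\subseteq I$ *available* if $|S|\le1$ or $S$ is a prefix of some customer. Put $z(\emptyset)=1$ and $z(\{i\})=1-y_i$. For each larger available set, fix one customer $j(S)$ having it as a prefix and put

$$z(S)=\sum_{i\notin S}x_{i,j(S)}.$$

These affine functions take values in $[0,1]$ on the LP relaxation.

**Proposition 6** *Let $S_0,\dots,S_s$ be sets such that $S_a\cup S_b$ is available for all $0\le a\le b\le s$. For all real $\lambda_0,\dots,\lambda_s$, the inequality*

$$\sum_{a=0}^s\sum_{b=0}^s\lambda_a\lambda_b\,z(S_a\cup S_b)\ge0 \tag{11}$$

*is an efficient cut. It involves at most one customer for each distinct union, hence at most $\binom{s+2}{2}$ customers.*

**Proof:**
At a vertex of $\widehat F$, $z(S)$ is 1 if all of $S$ is closed and 0 otherwise. Hence the left side equals $(\sum_a\lambda_az(S_a))^2$. □

We call (11) a *square cut*. Linearized squares are the device of Lovász and Schrijver [10]. Here they need no new variables, because on $\widehat F$ the required products are already linear in $x$. On $F$ this fails, since a customer may pass over an open facility.

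### 4.1. A polynomial gain

**Theorem 7** *The ties in Example 2.1 can be resolved so that*

(a) *$\hat v_k=v^*=q+1$ for $k\ge1+q(2q+1)$;*

(b) *$\hat v_k\ge2q/e$ for $k\ge1+q(q+1)/2$, and square cuts with $s=q$ suffice for this bound.*

*On the other hand, $v_k=v^*$ requires $k\ge e^{(q-1)/2}\ge n^{1/3}/2$.*

**Proof:**
For $a<q$, each $a$-set lies in $m-a$ sets of size $a+1$, and each of those contains $a+1\le m-a$ sets of size $a$. By Hall's theorem, the $a$-sets can be matched to distinct supersets of size $a+1$. These matchings partition the sets of size at most $q$ into chains ending at distinct $q$-sets. Resolve the ties of each customer so that the members of its chain are prefixes. Then every set of size at most $q$ is available.

Consider a point of finite cost that satisfies the cuts below. Let $z_a$ be the average of $z(S)$ over the $a$-sets. Then $z_0=1$ and $z_q=0$. Let $\ell\le q$ be the first index with $z_\ell=0$, and put $\eta_a=1-z_{a+1}/z_a$ for $a<\ell$. The cost of the point is $m\eta_0$, and $\eta_{\ell-1}=1$.

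Let $a\le\ell-2$ and $2\le s\le m-a$. Take disjoint sets $A$ and $B$ of sizes $a$ and $s$. Apply (11) to $A$ with multiplier $-\theta$ and to the sets $A+i$, $i\in B$, with multiplier 1:

$$\theta^2z(A)+(1-2\theta)\sum_{i\in B}z(A+i)+2\sum_{i,h\in B,\ i<h}z(A+i+h)\ge0.$$

This cut involves at most $1+s(s+1)/2$ customers. Averaging over $A$ and $B$ gives

$$\theta^2z_a+(1-2\theta)sz_{a+1}+s(s-1)z_{a+2}\ge0.$$

Choose $\theta=sz_{a+1}/z_a$ and divide by $sz_{a+1}$. The result is $1+(s-1)(1-\eta_{a+1})\ge s(1-\eta_a)$, that is,

$$s\eta_a\ge(s-1)\eta_{a+1}. \tag{12}$$

Using (12) with $s=m-a$ for $a=0,\dots,\ell-2$ gives $m\eta_0\ge m-\ell+1\ge q+1$. This proves (a). Using it with $s=q$ throughout gives $\eta_0\ge(1-1/q)^{q-1}\ge1/e$. This proves (b). The last assertion follows from $v_k\le2(1+\ln k)$ and $n\le4^q$. □

**Example 4.1.** Take $q=50$, so that $v_0=2$ and $v^*=51$. Efficient cuts on 5051 customers give the bound 51. Valid inequalities on as many customers give less than 20, and they need more than $4\cdot10^{10}$ customers to reach 51.

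**Theorem 8** *The strength of efficient cuts on $k$ customers lies between $(\sqrt{2k}-2)/e$ and $k$. For $s\ge2$, the strength of square cuts on $s+1$ sets lies between $s/e$ and $s$.*

**Proof:**
The first upper bound is Theorem 4. The first lower bound is trivial for $k<4$. For $k\ge4$, apply Theorem 7(b) with the largest $q$ such that $1+q(q+1)/2\le k$. This $q$ exceeds $\sqrt{2k}-2$. The second lower bound is Theorem 7(b) with $q=s$.

For the second upper bound, take (4) with $d=s$. At this point the left side of (11) equals

$$\sum_Y\mu(Y)\Big(\sum_{a:\,S_a\cap Y=\emptyset}\lambda_a\Big)^2.$$

Define records as in the proof of Theorem 4, scanning each $S_a$ in a fixed order. The square is constant on the sets with a given record. Each record has $|B|\le s+1$, so its weight is nonnegative by Lemma 3. □

### 4.2. FRRC's that larger valid inequalities cannot replace

Theorem 7 leaves open the possibility that valid inequalities catch up on every instance once they may involve, say, exponentially more customers. We now exclude this.

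Arora et al. [1] used locally sparse random graphs to defeat inequalities of small support for vertex cover. O'Donnell and Schramm [14] showed that squares in a bounded number of variables can nevertheless detect the expansion of a random graph of polynomial degree. Lemma 9 combines versions of these two ideas. A single graph can give only a factor 2, so we then compose it with itself.

**Lemma 9** *Let $0<\alpha\le1/4$ and $\delta>0$. There is an integer $s$ such that, for every $K$, there are arbitrarily large graphs $G=(V,E)$ with $E\neq\emptyset$ and the following properties.*

(i) *Every nonempty $U\subseteq V$ with $|U|\le2K$ spans at most $(|U|-1)/(1-\alpha)$ edges.*

(ii) *Let $Z$ be a symmetric matrix indexed by $V\cup\{0\}$, with entries in $[0,1]$, whose principal submatrices of order at most $s+1$ are positive semidefinite. Then*

$$\frac1{|E|}\sum_{uv\in E}Z_{uv}\ge\Big(\frac1{|V|}\sum_{u\in V}Z_{0u}\Big)^2-\delta.$$

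**Proof:**
Take a random graph on $N$ vertices with edge probability $p=N^{\alpha-1}$ and adjacency matrix $M$. With probability tending to 1, all degrees are at most $2pN$ and there are $(1+o(1))pN^2/2$ edges. Since $pN\ge\ln N$, the spectral norm of $M-\mathbb EM$ is also $O(\sqrt{pN})$ with probability tending to 1 [9, Theorem 5.2].

For $2\le h\le2K$, the expected number of $h$-sets violating (i) is $O(N^hp^{(h-1)/(1-\alpha)})=O(N)$. Delete all edges inside such sets. By Markov's inequality, this removes $o(pN^2)$ edges with probability tending to 1. Fix an outcome with all these properties, and let $G$ be the remaining graph. It satisfies (i).

Let $Z$ be as in (ii), and let $e_u$ denote a unit vector. We claim that for $u\in V\cup\{0\}$ and $a\in\mathbb R^V$ with $\|a\|_1\le L$,

$$(a^TZe_u)^2\le a^TZa+2L^2/s. \tag{13}$$

We may assume $a\ne0$. Draw $s$ vertices independently, each equal to $v$ with probability $|a_v|/\|a\|_1$. Let $X$ be the average of the corresponding vectors $\|a\|_1\operatorname{sign}(a_v)e_v$. Then $\mathbb EX=a$ and

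$$\mathbb E\,X^TZX\le(1-1/s)\,a^TZa+L^2/s\le a^TZa+2L^2/s.$$

The vector $X-\theta e_u$ has at most $s+1$ nonzero entries. Hence $\mathbb E\,X^TZX-2\theta a^TZe_u+\theta^2\ge0$ for every $\theta$. Taking $\theta=a^TZe_u$ proves (13).

Let $Z'$ be the restriction of $Z$ to $V\times V$, and let $\bar Z$ be the mean of its entries. Put

$$W=\frac{M}{pN}-\frac{\mathbf 1\mathbf 1^T}{N},\qquad\beta_t=\frac1N\operatorname{tr}(W^tZ').$$

The columns of $W$ have $\ell_1$ norm at most 3, so those of $W^t$ have $\ell_1$ norm at most $3^t$. Apply (13) with $a=W^te_u$ and average over $u\in V$. By convexity of the square,

$$\beta_t^2\le\beta_{2t}+2\cdot9^t/s. \tag{14}$$

Fix a power of two $\tau>1/\alpha$. The spectral norm of $W$ is $O(N^{-\alpha/2})$, and the Frobenius norm of $Z'$ is at most $N$. Hence $|\beta_\tau|\le\sqrt N\,\|W\|^\tau=o(1)$. Now use (14) for $t=\tau/2,\tau/4,\dots,1$. Since $\tau$ depends only on $\alpha$, there is an $s\ge6/\delta$, depending only on $\alpha$ and $\delta$, such that $|\beta_1|\le\delta/3$ for all large $N$.

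Uniformly in $Z$, the left side in (ii) equals

$$\frac{\operatorname{tr}(MZ')}{pN^2}+o(1)=\bar Z+\beta_1+o(1).$$

Finally, (13) with $u=0$ and $a=\mathbf 1/N$ gives $\bar Z\ge(\frac1N\sum_uZ_{0u})^2-\delta/3$. So (ii) holds for large $N$. □

**Lemma 10** *Let $H$ be a set of at most $K$ edges of this graph $G$. There is a random choice of one end of each edge of $H$ such that each edge chooses either end with probability $1/2$, and each vertex is chosen by some edge with probability at most $1/2+2\alpha$.*

**Proof:**
By Edmonds [7], the convex hull of the forests of a graph consists of the nonnegative vectors that put weight at most $|U|-1$ on the edges inside each nonempty vertex set $U$. So by (i) there is a random forest in $H$ containing each edge with probability $1-\alpha$. Colour the vertices black and white so that the ends of each forest edge differ. Then exchange the two colours with probability $1/2$.

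By (i), any subset of $H$ has at most twice as many edges as it has end vertices. By Hall's theorem, $H$ can be oriented so that each vertex is the tail of at most two edges. Fix such an orientation. Let each edge choose its head if the head is black, and its tail otherwise. Each end is then chosen with probability $1/2$.

A vertex is black with probability $1/2$. A white vertex is chosen only if it is the tail of an edge with two white ends. Such an edge is outside the forest, so this has probability at most $2\alpha$. □

**Theorem 11** *Let $q=2^r$ with $r\ge1$, and let $0<\varepsilon<1$. There is a $k$ such that, for every $K$, some instance with $v_0>0$ satisfies*

$$v_K\le(1+\varepsilon)v_0\qquad\text{and}\qquad(1-\varepsilon)qv_0\le\hat v_k\le v^*\le qv_0.$$

**Proof:**
Choose $0<\varepsilon'\le\varepsilon$ and $0<\alpha\le1/4$ with $(1+4\alpha)^r+\varepsilon'\le(1+\varepsilon)(1-\varepsilon')$. Choose $\delta>0$ so that $r$ iterations of $t\mapsto\sqrt{t+\delta}$, starting from 0, give at most $\varepsilon'$. Take $s$ from Lemma 9 and put $k=\binom{s+2}{2}$. Given $K$, take $G$ from Lemma 9 with $|V|^r\ge q/\varepsilon'$.

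*The instance.* The facilities are the $m=|V|^r$ words of length $r$ over $V$, with $f_i=1$. For a word $\omega$ of length $r$, the only *$\omega$-set* is $\{\omega\}$. For a shorter word, an $\omega$-set is the union of an $\omega u$-set and an $\omega v$-set, where $uv\in E$. The sets belonging to the empty word have $q$ elements, and we call them *targets*.

For each $S\subseteq I$ with $2\le|S|\le q$, take a customer $j(S)$ with prefix $S$. If $S$ is a target, its costs are 0 on $S$ and $\infty$ elsewhere. All other customers have zero costs.

Setting $y_i=1/q$ shows that $qv_0\le m$. Opening the facilities with $y_i\ge1/q$ in an LP optimum meets every target, so $v^*\le qv_0$.

*Efficient cuts.* Consider a point of finite cost satisfying all square cuts on $s+1$ sets. Generate a random $\omega$-set by choosing all its edges independently and uniformly. Let $\zeta(\omega)$ be the expected value of $z$ on this set.

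Fix $\omega$ of length less than $r$. Draw independent random $\omega u$-sets $S_u$ for $u\in V$, and let $S_0=\emptyset$. By the square cuts, the matrix $Z_{uv}=\mathbb E\,z(S_u\cup S_v)$ satisfies the hypothesis of Lemma 9(ii). Therefore

$$\zeta(\omega)\ge\Big(\frac1{|V|}\sum_{u\in V}\zeta(\omega u)\Big)^2-\delta.$$

Let $\zeta_h$ be the average of $\zeta$ over the words of length $h$. By convexity, $\zeta_{h+1}\le\sqrt{\zeta_h+\delta}$. Since $z$ vanishes on targets, $\zeta_0=0$. Thus $1-y(I)/m=\zeta_r\le\varepsilon'$, and

$$qv_0\ge v^*\ge\hat v_k\ge(1-\varepsilon')m\ge(1-\varepsilon)qv_0. \tag{15}$$

*Valid inequalities.* Let $\gamma=(1/2+2\alpha)^r$. Put $y_{i_0}=1$ for one facility $i_0$, and $y_i=\gamma$ for all others. Each target customer sends $1/q$ to each member of its target, and every other customer uses $i_0$. This point is LP feasible. We match it on an arbitrary set $J_0$ of at most $K$ customers.

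If a word $\omega$ of length less than $r$ begins some member of a target $S$, then the letters that follow $\omega$ in members of $S$ form an edge $e_S(\omega)$. For each $\omega$, the targets of $J_0$ give at most $K$ such edges. Apply Lemma 10 to them, independently for different $\omega$.

The customer with target $S$ starts at the empty word. It moves repeatedly from $\omega$ to $\omega u$, where $u$ is the end chosen by $e_S(\omega)$. It arrives at each member of $S$ with probability $1/q$. A facility $u_1\cdots u_r$ is reached by some customer only if, for every $l$, the vertex $u_l$ is chosen at the word $u_1\cdots u_{l-1}$. This has probability at most $\gamma$.

Open $i_0$ and the facilities reached, and assign all remaining customers to $i_0$. After further facilities are opened as in Section 2, the point is matched on $J_0$. Hence, using (15) in the last step,

$$v_K\le\gamma m+1\le\frac mq\big((1+4\alpha)^r+\varepsilon'\big)\le(1+\varepsilon)(1-\varepsilon')\frac mq\le(1+\varepsilon)v_0.\qquad\square$$

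By Theorem 4, the number $k$ in Theorem 11 must be at least $(1-\varepsilon)q$. So it cannot be independent of the gap to be closed.

## 5. Conclusions

Passing from $F$ to the efficient region changes the strength of cuts on $k$ customers from logarithmic to polynomial in $k$. On individual instances, such cuts can achieve what valid inequalities on any prescribed number of customers cannot. The families (6)–(9) realize only a factor 2 of this potential, whereas square cuts on $s+1$ sets realize a factor of order $s$.

Two questions remain open. We have not determined the growth exponent of the strength, which Theorem 8 places between $1/2$ and 1. Also, our lower bounds use non-metric costs and chosen rankings. The upper bounds apply to metric instances too, but we do not know the exact strength there.
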